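# A Short Proof of Stable Recovery under the Restricted Isometry Property of Order $s+s'$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Inoue's recovery theorems for $\ell_1$ minimization. The tail of the error is replaced by a single sparse vector, which avoids both block decompositions and convex combinations. The proof works under the Cai–Zhang condition $\delta_{s+s'}<\sqrt{s'/(s+s')}$, which is weaker than each of Inoue's hypotheses. His theorems are false as printed: the $\ell_1$ estimates lack a factor $2$ in the approximation term, and the constants can be negative or undefined. With that factor restored, we prove all of his estimates whenever their constants are positive and finite. When $s'<s/3$, obtaining these particular constants takes a supplementary argument.

**Key Words and Phrases:** Compressed sensing, Restricted isometry property, $\ell_1$ minimization.

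## 1 Introduction

Let $A$ be a real $m\times n$ matrix. A vector $x\in\mathbb R^n$ is to be estimated from

$$y=Ax+z,\qquad \|z\|_2\le\varepsilon. \tag{1}$$

Throughout, $x^\star$ is any solution of

$$\min_{\tilde x\in\mathbb R^n}\|\tilde x\|_1\quad\text{subject to}\quad\|y-A\tilde x\|_2\le\varepsilon. \tag{2}$$

Noiseless recovery is the case $\varepsilon=0$. We write $x_s$ for the vector that keeps $s$ entries of $x$ of largest modulus and is zero elsewhere, and we put $\sigma=\|x-x_s\|_1$.

**Definition 1.1.** A vector is $k$-sparse if its support has at most $k$ elements. The restricted isometry constant $\delta_k$ of $A$ is the least $\delta\ge0$ such that $\bigl|\|Aa\|_2^2-\|a\|_2^2\bigr|\le\delta\|a\|_2^2$ for every $k$-sparse $a$.

Equivalently, each principal submatrix of $I-A^TA$ of size at most $k$ has operator norm at most $\delta_k$. Hence

$$|\langle a,b\rangle-\langle Aa,Ab\rangle|\le\delta_k\|a\|_2\|b\|_2\qquad\text{if }|\operatorname{supp}a\cup\operatorname{supp}b|\le k. \tag{3}$$

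The starting point is a result of Candès [5].

**Theorem 1.1 (Candès).** If $\delta_{2s}<\sqrt2-1$, then $\|x^\star-x\|_2\le C\sigma/\sqrt s+C'\varepsilon$, where $C$ and $C'$ depend only on $\delta_{2s}$.

Candès sorts the error and cuts it into blocks of length $s$. Inoue [7] lets the blocks have another length $s'$. Fix positive integers $s,s'$ with $s+s'<n$, and put

$$\delta=\delta_{s+s'},\qquad\lambda=\sqrt{s/s'},\qquad\kappa=\sqrt{1+\lambda^2},\qquad\alpha=\frac{2\sqrt{1+\delta}}{1-\delta}.$$

His two main results [7, Theorems 1.3 and 1.4] have the following hypotheses, each with an associated number $r$:

$$\text{(I)}\quad\max(\delta,\delta_{2s'})<\frac1{1+\sqrt2\,\lambda},\qquad r=\rho=\frac{\sqrt2\max(\delta,\delta_{2s'})}{1-\delta};$$

$$\text{(II)}\quad\delta+\lambda\,\delta_{s+2s'}<1,\qquad r=\gamma=\frac{\delta_{s+2s'}}{1-\delta}.$$

In both cases

$$\delta<1,\qquad\frac{\delta}{1-\delta}\le r<\frac1\lambda. \tag{4}$$

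His constants, called $D_0,D_1$ in case (II), are

$$C_0=\max(\lambda,\lambda^{-1})\,\frac{1+r}{1-r},\qquad C_1=\frac{2\alpha\sqrt{\max(s,s')}}{1-r}.$$

He asserts the inequalities (8) below, but with $C_0$ in place of $2C_0$ in the first one and without assuming $r<1$. Section 3 shows by examples that both corrections are needed. His proof also replaces $1-\lambda r$ by $1-r$ in denominators, which is not justified when $s'<s$.

Cai and Zhang [4] later proved stable recovery under the weaker condition $\kappa\delta<1$. They write the tail of the error as a convex combination of sparse vectors, insert these into an identity between sums of squares with tuned parameters, and solve a quadratic inequality. Ranjan and Vidyasagar [8] obtained $\ell_1$ estimates under the same condition.

Our idea is that the tail enters the problem through only one linear functional. If $u$ is the large part of the error, this functional is $u-A^TAu$. Against it, the tail is dominated by one sparse vector, found by a greedy choice. A single application of (3) then gives the following theorem.

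**Theorem 1.2.** Assume $\kappa\delta<1$, that is, $\delta_{s+s'}<\sqrt{s'/(s+s')}$. Put $\eta=2\varepsilon\sqrt{1+\delta}$. Then

$$\|x^\star-x\|_1\le2\sigma+\frac{4\lambda\delta\sigma+2\sqrt s\,\eta}{1-\kappa\delta},\qquad
\|x^\star-x\|_2\le\frac{2\sigma/\sqrt{s'}+\kappa\eta}{1-\kappa\delta}. \tag{5}$$

Inoue's two theorems take the following corrected form.

**Theorem 1.3.** Assume (I) or (II), with the corresponding $r$.

**(a)** We have

$$\|x^\star-x\|_1\le2\,\frac{1+\lambda r}{1-\lambda r}\,\sigma+\frac{2\sqrt s\,\alpha}{1-\lambda r}\,\varepsilon, \tag{6}$$

$$\|x^\star-x\|_2\le\frac{2(1+r)}{1-\lambda r}\,\frac{\sigma}{\sqrt{s'}}+\frac{\kappa\alpha}{1-\lambda r}\,\varepsilon. \tag{7}$$

In particular, $x^\star=x$ if $x$ is $s$-sparse and $\varepsilon=0$.

**(b)** If also $r<1$, which is automatic when $s'\le s$, then

$$\|x^\star-x\|_1\le2C_0\sigma+C_1\varepsilon,\qquad\|x^\star-x\|_2\le\frac2{\sqrt s}\,C_0\sigma+\frac1{\sqrt{s'}}\,C_1\varepsilon. \tag{8}$$

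Part (a) contains everything that the argument of [7] gives before the unjustified replacement. It follows from Theorem 1.2 by substitution, and so does part (b) when $s'\ge s/3$. For $s'<s/3$, part (b) needs a further argument, given at the end of Section 2. We know of no earlier valid proof of (8) in that range.

## 2 Proofs

Put $h=x^\star-x$. Let $T$ be the set of $s$ indices kept in $x_s$, and let $h_T$ denote $h$ with its entries outside $T$ set to zero. Both $x$ and $x^\star$ are feasible in (2), and

$$\|x_T\|_1+\sigma\ge\|x^\star\|_1\ge\|x_T\|_1-\|h_T\|_1+\|h_{T^c}\|_1-\sigma.$$

This gives the two usual constraints

$$\|Ah\|_2\le2\varepsilon,\qquad\|h_{T^c}\|_1\le\|h_T\|_1+2\sigma. \tag{9}$$

**Lemma 2.1.** Let $v,w\in\mathbb R^n$. Suppose $\|v\|_\infty\le\theta$ and $\|v\|_1\le q\theta$ for an integer $q\ge0$. Then some $q$-sparse $c$, supported in $\operatorname{supp}v$, satisfies $\langle w,v\rangle\le\langle w,c\rangle$ and $\|c\|_2^2\le\theta\|v\|_1$.

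**Proof.** Order $\operatorname{supp}v$ by decreasing $|w_i|$. Distribute the mass $\|v\|_1$ in this order, giving $\theta$ to each coordinate until the mass runs out, and attach the signs of $w$. The resulting $c$ is $q$-sparse, and $\|c\|_2^2\le\theta\|v\|_1$. Its first $j$ coordinates carry mass $\min(j\theta,\|v\|_1)$, which is at least what they carry in $v$. Summation by parts gives $\sum|w_i||v_i|\le\sum|w_i||c_i|=\langle w,c\rangle$. ∎

**Proof of Theorem 1.2.** Put

$$\theta=\|h_{T^c}\|_1/s',\qquad L=\{i\notin T:|h_i|>\theta\},\qquad u=h_{T\cup L},\qquad v=h-u.$$

Then $|L|\le s'$, $\|v\|_\infty\le\theta$ and $\|v\|_1\le(s'-|L|)\theta$. Take $c$ from Lemma 2.1 with $w=u-A^TAu$ and $q=s'-|L|$.

The supports of $u$ and $c$ are disjoint and contain at most $s+s'$ indices in total. Both $\|v\|_2^2$ and $\|c\|_2^2$ are at most $s'\theta^2$. Thus $\|h\|_2$ and $\|u+c\|_2$ are at most

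$$N=\sqrt{\|u\|_2^2+s'\theta^2}.$$

By (3) and (9),

$$\|u\|_2^2=\langle Au,Ah\rangle+\langle w,h\rangle\le\eta\|u\|_2+\langle w,u+c\rangle\le(\eta+\delta N)\|u\|_2.$$

Also, (9) and $\|h_T\|_1\le\sqrt s\,\|u\|_2$ give $\sqrt{s'}\,\theta\le\lambda\|u\|_2+2\sigma/\sqrt{s'}$. Using the triangle inequality in $\mathbb R^2$ to bound $N$, we obtain

$$\|u\|_2\le\eta+\delta N,\qquad N\le\kappa\|u\|_2+2\sigma/\sqrt{s'}.$$

Substituting each inequality into the other yields

$$(1-\kappa\delta)\|u\|_2\le\eta+2\delta\sigma/\sqrt{s'},\qquad(1-\kappa\delta)N\le\kappa\eta+2\sigma/\sqrt{s'}.$$

Since $\|h\|_1\le2\sqrt s\,\|u\|_2+2\sigma$ by (9), and $\|h\|_2\le N$, this proves (5). ∎

**Proof of Theorem 1.3(a), and of (b) for $s'\ge s/3$.** Suppose $\tau>0$ satisfies $\kappa\le1+\tau$ and $\tau r<1$. By (4),

$$1-\kappa\delta\ge(1-\delta)(1-\tau r)>0,\qquad\frac1{1-\delta}\le1+r.$$

As $\eta=(1-\delta)\alpha\varepsilon$, Theorem 1.2 gives

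$$\|h\|_1\le2\sigma+\frac{4\lambda r\sigma+2\sqrt s\,\alpha\varepsilon}{1-\tau r},\qquad\|h\|_2\le\frac{2(1+r)\sigma/\sqrt{s'}+\kappa\alpha\varepsilon}{1-\tau r}.$$

The choice $\tau=\lambda$ is always allowed and gives (a). If $s'\ge s/3$ and $r<1$, then $\kappa\le2$ and we may take $\tau=1$. This gives (8), because $1-r+2\lambda r\le\max(1,\lambda)(1+r)$. ∎

It remains to obtain the printed constants for small $s'$.

**Proof of Theorem 1.3(b) for $s'<s/3$.** Here $\lambda>\sqrt3$, and we may assume $h\ne0$. Put $g=r\min(\sqrt\lambda,\lambda/\sqrt2)$, so that $g<1$ by (4).

*Step 1.* We show that $s$-sparse vectors $a,b$ with disjoint supports satisfy

$$|\langle Aa,Ab\rangle|\le(1-\delta)g\,\|a\|_2\|b\|_2. \tag{10}$$

This is a case of the square root lifting inequality of [3], which we prove by averaging. Let $k=s+s'$ in case (I) and $k=s+2s'$ in case (II). Put $p=\lfloor k/2\rfloor$ and $q=\lceil k/2\rceil$, both at most $s$.

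Let $P$ be a uniformly random $p$-subset of an $s$-set containing $\operatorname{supp}a$. Then $\mathbb E\,a_P=(p/s)a$ and $\mathbb E\|a_P\|_2^2=(p/s)\|a\|_2^2$. Choose a $q$-subset $Q$ for $b$ in the same way, independently. Averaging (3) for $a_P,b_Q$ gives

$$|\langle Aa,Ab\rangle|\le\frac{s\,\delta_k}{\sqrt{pq}}\,\|a\|_2\|b\|_2\le\frac{2s\,\delta_k}{\sqrt{k^2-1}}\,\|a\|_2\|b\|_2.$$

The product $(s+s')(s+3s')$ is at most $2(k^2-1)$ in case (I) and at most $k^2-1$ in case (II). In both cases, therefore, the last constant is at most $(1-\delta)r\nu$, where

$$\nu^2=\frac{4s^2}{(s+s')(s+3s')}=\frac{4\lambda^4}{\lambda^4+4\lambda^2+3}\le\min(\lambda,\lambda^2/2).$$

The last inequality uses $\lambda^2+4\ge4\lambda$ and $(\lambda^2-1)(\lambda^2-3)\ge0$. This proves (10).

*Step 2.* Now let $u$ keep the $s$ largest entries of $h$, and let $v=h-u$. Put

$$U=\|u\|_2,\qquad M=\frac{\|h\|_1/2+\sigma}{\sqrt s},\qquad D=\frac{\|Ah\|_2}{\sqrt{1-\delta}}\le\alpha\varepsilon,\qquad\theta=\frac{\max(\|u\|_1,\|v\|_1)}s.$$

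By (9), $\|v\|_1\le\|h_{T^c}\|_1\le\sqrt s\,M$. Also $\|u\|_1\|v\|_1\le\|h\|_1^2/4$. Since $\|v\|_\infty\le\theta$, we get $\|v\|_2^2\le\theta\|v\|_1\le M^2$. Lemma 2.1, with $w=-A^TAu$ and $q=s$, and (10) give

$$\|Au\|_2^2=\langle Au,Ah\rangle+\langle w,v\rangle\le\|Au\|_2\|Ah\|_2+(1-\delta)gUM.$$

As $\|Au\|_2\ge\sqrt{1-\delta}\,U>0$, it follows that

$$U\le D+gM. \tag{11}$$

*Step 3.* We use the minimality of $x^\star$ once more to show

$$\|h\|_1\le2\sigma+\sqrt s\,(\alpha\varepsilon+2gM). \tag{12}$$

If $D=0$, this follows from (9) and (11). Otherwise $\varepsilon>0$. Let

$$0<\beta<\min\Bigl(1,\frac{D^2}{\alpha\varepsilon U}\Bigr),\qquad d=h-\beta h_T,\qquad e=y-Ax^\star.$$

The vector $x^\star-td$ has residual $e+tAd$, and we claim that it is feasible for small $t>0$. This is clear if $\|e\|_2<\varepsilon$. If $\|e\|_2=\varepsilon$, then $\|e+Ah\|_2=\|z\|_2\le\varepsilon$ gives $2\langle e,Ah\rangle\le-\|Ah\|_2^2$. Hence

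$$2\langle e,Ad\rangle\le-\|Ah\|_2^2+2\beta\varepsilon\sqrt{1+\delta}\,U=(1-\delta)(\beta\alpha\varepsilon U-D^2)<0,$$

which proves the claim.

This vector equals $x^\star-t(1-\beta)h$ on $T$ and $(1-t)x^\star+tx$ off $T$. Its $\ell_1$ norm is at least $\|x^\star\|_1$, so $\|x^\star_{T^c}\|_1\le(1-\beta)\|h_T\|_1+\sigma$. Therefore $\|h\|_1\le2\sigma+(2-\beta)\sqrt s\,U$. Letting $\beta$ increase to its upper bound, we find

$$\|h\|_1\le2\sigma+\sqrt s\,\max\Bigl(U,\;2U-\frac{D^2}{\alpha\varepsilon}\Bigr).$$

Now (12) follows from (11), because $D$ and $2D-D^2/(\alpha\varepsilon)$ are both at most $\alpha\varepsilon$.

*Step 4.* Inequality (12) says $(1-g)M\le2\sigma/\sqrt s+\alpha\varepsilon/2$. We also have $\|h\|_1=2\sqrt s\,M-2\sigma$ and $\|h\|_2\le U+M\le\alpha\varepsilon+(1+g)M$. With $f(t)=(1+t)/(1-t)$, these give

$$\|h\|_1\le2f(g)\sigma+\frac{\sqrt s\,\alpha\varepsilon}{1-g},\qquad\|h\|_2\le2f(g)\frac\sigma{\sqrt s}+\frac{3\alpha\varepsilon}{2(1-g)}.$$

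Since $g^2\le\lambda r^2\le r$, we have $1-g\ge(1-r)/2$. As $3<2\lambda$, the noise terms are at most those in (8).

Finally, the power series of $\log f$ has nonnegative coefficients, so $f(\lambda t/\sqrt2)/f(t)$ increases on $[0,1/\lambda]$. Its value at $t=1/\lambda$ is $(3+2\sqrt2)(\lambda-1)/(\lambda+1)$. This is at most $\lambda$, because

$$\frac{\lambda(\lambda+1)}{\lambda-1}=3+(\lambda-1)+\frac2{\lambda-1}\ge3+2\sqrt2.$$

Thus $f(g)\le f(\lambda r/\sqrt2)\le\lambda f(r)=C_0$, and (8) follows. ∎

## 3 Discussions

**(1) The factor 2 in (8) is needed.** Let $n=2l+1$, and let the rows of $A$ be an orthonormal basis of the hyperplane orthogonal to $\mathbf 1=(1,\dots,1)$. Then $\|Aa\|_2^2=\|a\|_2^2-\langle a,\mathbf 1\rangle^2/n$, so $\delta_k=k/n$.

Let $\varepsilon=0$, and let $x$ be the indicator vector of $l+1$ coordinates. The feasible vectors are $x-t\mathbf 1$, with norm $(l+1)|1-t|+l|t|$. The unique minimizer is $x^\star=x-\mathbf 1$, and

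$$\frac{\|x^\star-x\|_1}{\sigma}=\frac{2l+1}{l+1-s}.$$

Fix $s'=s$ and let $l\to\infty$. Both (I) and (II) eventually hold, and $C_0\to1$, while this ratio tends to $2$. So inequalities (12), (14), (18) and (20) of [7] are false as printed. No factor smaller than $2$ repairs them for all $s,s'$.

**(2) The condition $r<1$ is needed.** Multiply the matrix above by $\sqrt{3/2}$. Then $\delta_k=1/2$ for $2\le k\le2n/3$. If $s'=8s$ and $n\ge26s$, both (I) and (II) hold, but $\rho=\sqrt2$ and $\gamma=1$. The printed constants are then negative in case (I) and undefined in case (II). Theorem 1.3(a) still applies.

**(3) Particular choices of $s'$.** Taking $s'=s/2$ (for even $s$), $s'=s$ and $s'=2s$ in Theorem 1.2 gives the sufficient conditions

$$\delta_{3s/2}<1/\sqrt3,\qquad\delta_{2s}<1/\sqrt2,\qquad\delta_{3s}<\sqrt{2/3}.$$

These conditions are due to Cai and Zhang. For a fixed ratio $s'/s\ge1/3$, they also showed that the threshold $1/\kappa$ cannot be raised by any fixed amount when $s$ is large [4, Theorem 2.2].

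**(4) Relation to earlier proofs.** The constraints (9) and the inequality (3) are standard [5, 6]. The splitting of $h$ at the level $\theta$ comes from [4]. Lemma 2.1 is a one-functional form of the convex decomposition of Cai and Zhang [4] and of Xu and Xu [10]. In this form it needs no induction. Step 2 of the supplementary argument follows the pattern of [10, Theorem 3.1].

Andersson and Strömberg [1] also estimate the diagonal and off-diagonal parts of $A^TA-I$ jointly. They use blocks and reach $\delta_{2s}<4/\sqrt{41}$. Traonmilin and Gribonval [9] recast [4] in terms of an atomic norm, for which our $N$ is an upper bound, but they retain the identity between sums of squares. The short textbook proof [6, Theorem 6.9], see also [2], requires $\delta_{2s}<1/3$ and so does not cover (I) even for $s'=s$.

The contribution of the proof of Theorem 1.2 is to apply Lemma 2.1 to $u-A^TAu$ and then apply (3) to the pair $u,\ u+c$. This removes the blocks of [5, 7], and also the convex decomposition, the identity, its parameters and the quadratic inequality of [4].
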